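# Optimal Rates for Robust Stochastic Convex Optimization from Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic convex optimization (SCO) with an $\epsilon$-fraction of corrupted samples can be solved with error $O(\sigma D\sqrt\epsilon)$, independent of the dimension $d$. Known efficient algorithms achieve this by inspecting the full gradient of every sample. We determine what is possible when each of the $n$ sample functions can only be *evaluated*, at most $q$ times, and the outliers are *arbitrary functions*.

For every $q\ge2$, a polynomial-time algorithm attains excess risk $O(\sigma D\sqrt\epsilon)+\tilde O\big(\sigma D(\sqrt{d/n}+d/\sqrt{nq})\big)$ under a second-moment assumption, and we prove a matching lower bound. Two function values per sample are therefore as robust as full gradients.

For $q=1$, the optimal error with polynomially many samples is $\tilde\Theta\big(\sigma D\min\{1,\epsilon^{1/3}d^{1/6},\sqrt{\epsilon d}\}\big)$, and error $O(\sigma D\sqrt\epsilon)$ requires $e^{\Omega(d)}$ samples. Contamination thus turns the polynomial gap between one-point and two-point feedback into an exponential one.

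## 1 Introduction

In many learning problems a sample is a simulation run, a user, or a black-box program. It reports its loss at a few parameter values and supplies no gradient. For clean data, one evaluation per sample gives polynomial sample complexity [8]. Two evaluations improve the polynomial, and the optimal rates are known [5, 6, 7].

Outlier-robust optimization assumes much richer access. SEVER [2] and robust gradient descent [3] pass the sample gradients to a high-dimensional robust mean estimator [4]. Gao, Lowy, Zhou and Wright [1] showed that this approach attains the minimax excess risk $\tilde\Theta(\sigma D(\sqrt\epsilon+\sqrt{d/n}))$, with no Lipschitz or smoothness bound on individual samples. Its main attraction is that the corruption term does not depend on $d$.

Work on corrupted function values suggests that this feature is lost without gradients. Even uniformly small adversarial errors in the values are amplified by a power of $d$ [9, 11, 12], and this is unavoidable with polynomially many queries [10, 11].

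We show that under $\epsilon$-contamination the amplification occurs with one evaluation per sample and disappears with two.

### 1.1 Problem Setup and Motivation

**Notation.** Norms are Euclidean or spectral, and $\|x\|_U^2=x^\top Ux$. The letters $c,C$ denote positive absolute constants. We write $\hat P(v)=\int e^{\mathrm i\langle v,x\rangle}dP(x)$ for the characteristic function of $P$. Running times count real arithmetic operations and projections.

Let $\mathcal W\subset\mathbb R^d$ be compact and convex with diameter at most $D$, and let $\mathcal W^+=\mathcal W+B(0,D)$. Let $p^*$ be a distribution over functions $f:\mathcal W^+\to\mathbb R$, jointly measurable in the sample and the point. The population risk is $\bar f=\mathbb Ef$, and the excess risk of $\hat w\in\mathcal W$ is $\bar f(\hat w)-\min_{\mathcal W}\bar f$.

**Definition 1 ($\epsilon$-contamination).** An adversary sees $n$ independent draws from $p^*$ and replaces at most $\epsilon n$ of them by arbitrary measurable functions. The result is $f_1,\dots,f_n$. The adversary knows the algorithm but not its random coins.

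**Definition 2.** A *$q$-evaluation algorithm* adaptively chooses pairs $(i,w)$ with $w\in\mathcal W^+$ and observes $f_i(w)$. It uses each index $i$ at most $q$ times.

**Assumption 3.** The population risk is convex, and one of the following holds on $\mathcal W^+$.

- **(a)** $\operatorname{Var}(f(w)-f(w'))\le\sigma^2\|w-w'\|^2$, and $\bar f$ is $\beta$-smooth and $L$-Lipschitz for some $L\ge\sigma$.
- **(b)** $\mathbb E(f(w)-f(w'))^2\le\sigma^2\|w-w'\|^2$. In this case we put $L=\sigma$ and $\beta=0$.

Integrating along a segment shows that the bounded covariance assumption of [1] implies the variance bound in (a), and that their noncentral moment assumption implies (b). Individual samples need not be convex or differentiable. All parameters are known, and $L$ enters only through logarithms. We ask:

> How many evaluations of each sample are needed for dimension-independent robustness, and what is the optimal rate for each number of evaluations?

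### 1.2 Our Contributions

1. **Two evaluations suffice (Theorem 7).** For every $q\ge2$ we attain corruption error $O(\sigma D\sqrt\epsilon)$ in polynomial time. As $q$ grows, we recover the smooth and noncentral rates of [1], up to logarithms, without gradients.
2. **A matching lower bound (Theorem 8).** Under Assumption 3(b) the rate is optimal in $n,d,q,\epsilon$, up to logarithms in the statistical term.
3. **The optimal error with one evaluation (Theorem 10).** A polynomial-time algorithm and a lower bound match up to logarithms. The lower bound separates $q=1$ from $q=2$ exponentially.

| Access to each sample | Corruption error, divided by $\sigma D$ | Samples |
|---|---|---|
| Unlimited gradients [1] | $\Theta(\sqrt\epsilon)$ | $\tilde\Theta(d/\epsilon)$ |
| $q\ge2$ values | $\Theta(\sqrt\epsilon)$ | $\tilde\Theta(d/\epsilon+d^2/(q\epsilon))$ |
| One value | $\tilde\Theta(\min\{1,\epsilon^{1/3}d^{1/6},\sqrt{\epsilon d}\})$ | $\mathrm{poly}(d/\epsilon)$ |

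*Table 1: Results under Assumption 3(b). The last row also assumes $\mathbb Ef(w)^2\le\sigma^2D^2$.*

## 2 Revisiting Robust Gradient Estimation

The algorithm of [1] rounds each iterate to a grid and filters the $n$ sample gradients there. We keep the grid. The filter meets two obstacles.

First, two values reveal only one directional difference, so no sample can be scored against a covariance matrix. Second, an outlier need not have a gradient. It may oscillate at every scale, so its differences need not be measurements of any vector.

One could treat each corrupted difference as an arbitrary number. The next result, proved in Appendix C, shows that this loses a power of $d$.

**Proposition 4.** Suppose the two points for each sample are submitted together, and the adversary may overwrite the answers of $\epsilon n$ samples *after seeing those points*. For every algorithm there is an instance with linear losses on which the excess risk is $\Omega\big(\sigma D\min\{1,\sqrt\epsilon\,(d/\log 2n)^{1/4}\}\big)$ with probability at least $1/4$.

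We must therefore use the fact that both answers come from one fixed function.

**Definition 5.** A *Fourier oracle* for a probability measure $P$ on $\mathbb R^d$ takes $v\in\mathbb R^d$ and returns a random $Z\in\mathbb C$ with $|Z|\le1$ and $\mathbb EZ=\hat P(v)$.

Fix a ball $Q=B(w_0,r)$ and numbers $\kappa,\zeta>0$. On input $v$, draw $w$ uniformly from $Q$ and return
$$Z=\mathbf 1\{w+\zeta v\in Q\}\,\exp\Big(\mathrm i\kappa\,\frac{f(w+\zeta v)-f(w)}{\zeta}\Big).\tag{1}$$
This takes at most two evaluations.

**Lemma 6.** For every measurable $f$, procedure (1) is a Fourier oracle for some probability measure $P_f$.

*Proof.* The function $\phi=|Q|^{-1/2}\mathbf 1_Qe^{\mathrm i\kappa f/\zeta}$ has unit $L^2$ norm. Let $\tilde\phi$ be its unitary Fourier transform. By Plancherel's theorem, $|\tilde\phi|^2$ is a probability density and
$$\mathbb EZ=\int\phi(w+\zeta v)\overline{\phi(w)}\,dw=\int|\tilde\phi(\xi)|^2e^{\mathrm i\langle\zeta\xi,v\rangle}d\xi .$$
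Take $P_f$ to be the law of $\zeta\xi$. ∎

Under this statistic, an arbitrary outlier acts exactly like a random linear function whose slope does not depend on the query. The identity is the Wiener–Khinchin formula. The Fourier transform of $e^{\mathrm i\lambda f}$ also underlies Jordan's quantum gradient algorithm [14].

The slopes are never observed, even in projection, so we must work from $\hat P$ alone. Bahmani [13] showed that the characteristic function determines a robust mean, and left efficient computation of his estimator open.

## 3 Optimal Rates with Two or More Evaluations

Make $\lfloor q/2\rfloor$ copies of each index, and put the $M=n\lfloor q/2\rfloor$ copies in uniformly random order. Each oracle call uses up one copy. For a sufficiently large polylogarithmic factor $\Lambda_0$, set
$$r=\frac{\min\{\sigma D/L,\ \sigma/\beta\}}{M},\quad \zeta=\frac{r\sigma}{100\,dLM},\quad T=\Big\lfloor\frac M{\Lambda_0d^2}\Big\rfloor,\quad \theta_*=32\epsilon+\frac{\Lambda_0d}n+\frac1T .$$
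Let $\theta_j=2^{-j}\theta_0$, where the constant $\theta_0$ is fixed in Appendix B. Let $J$ be the largest index with $\theta_J\ge\theta_*$. Let $\mathcal C$ be the set of points of $(r/\sqrt d)\mathbb Z^d$ within distance $r$ of $\mathcal W$.

Write $\mu(w_0)$ for the average of $\nabla\bar f$ over $B(w_0,r)$. The subroutine $\mathrm{Estimate}(w_0,\theta)$, defined in Appendix B, approximates $\mu(w_0)$ within $O(\sigma\sqrt\theta)$ using $\tilde O(d^2/\theta)$ oracle calls.

**Algorithm 1: Projected descent from function values.** Start at any $w_1\in\mathcal W$, and let $\eta=\min\{D/(\sigma\sqrt T),1/(2\beta)\}$. For $t=1,\dots,T$:

1. Round $w_t$ to the nearest $w_t'\in\mathcal C$.
2. Draw $J_t\in\{0,\dots,J\}$ with $\Pr(J_t\ge j)=2^{-j}$.
3. Compute $\hat\mu_j=\mathrm{Estimate}(w_t',\theta_j)$ for $j=0,\dots,J_t$, in this order.
4. Set $g_t=\hat\mu_0+\sum_{j=1}^{J_t}2^j(\hat\mu_j-\hat\mu_{j-1})$ and $w_{t+1}=\mathrm{Proj}_{\mathcal W}(w_t-\eta g_t)$.
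5. Abort if $\sum_{s\le t}2^{J_s}>\Gamma T$, where $\Gamma=C\log(2M/\tau)$.

Output the average of $w_2,\dots,w_{T+1}$.

**Theorem 7.** Suppose Assumption 3 holds, $q\ge2$ and $\epsilon\le c$. Suppose $n\ge\Lambda(d+d^2/q)$, where $\Lambda$ is a suitable polylogarithm in $d,n,q,1/\tau,L/\sigma,\beta D/\sigma$. Then Algorithm 1 is a polynomial-time $q$-evaluation algorithm, and with probability at least $1-\tau$ its excess risk is
$$O(\sigma D\sqrt\epsilon)+\tilde O\left(\sigma D\sqrt{\frac dn}+\frac{\sigma Dd}{\sqrt{nq}}+\frac{\beta D^2d^2}{nq}\right).$$

The last term is absent under (b). Under (a) it is dominated once $nq\ge(\beta Dd/\sigma)^2$. The other three terms are necessary.

**Theorem 8.** For every $q$-evaluation algorithm there is an instance with linear losses, satisfying both (a) and (b), on which the expected excess risk is
$$\Omega\Big(\sigma D\min\big\{1,\ \sqrt\epsilon+\sqrt{d/n}+d/\sqrt{nq}\big\}\Big).$$

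### 3.1 Proof Sketch of Theorem 7

Take $\kappa=\sqrt\theta/(10\sigma)$ in (1), and let $P$ be the average of the measures $P_{f_i}$. Since $|Z|\le1$, outliers change $\hat P$ by only $O(\epsilon)$. We will see that $\hat P(v)$ is within $\theta$ of $e^{\mathrm i\kappa\langle\mu(w_0),v\rangle}$ throughout the unit ball. The main step recovers the slope from this information.

**Proposition 9 (Decoding).** Let $\theta,\delta\in(0,1)$. Suppose a list of Fourier oracles has average measure $P$, and that for some $\mu$,
$$\sup_{\|v\|\le1}\big|\hat P(v)-e^{\mathrm i\langle\mu,v\rangle}\big|\le\theta,\qquad\|\mu\|\le\sqrt\theta.\tag{2}$$
Algorithm 2 draws $(d^2/\theta)\,\mathrm{polylog}(2d/(\theta\delta))$ oracles without replacement, assuming the list is that long, and calls each at most once. With probability at least $1-\delta$ it returns $\hat\mu$ with $\|\hat\mu-\mu\|\le C_1\theta$, for an absolute constant $C_1$.

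Querying at $v\sim N(0,S)$ has the effect of weighting $P$ by $e^{-x^\top Sx/2}$. We can thus filter outliers without identifying any of them. We grow $S$ along directions found by a power iteration whose matrices decrease as the filter grows. Finally, the random level $J_t$ in Algorithm 1 gives the bias of the finest estimate at nearly the cost of the coarsest.

Several ingredients have precedents. Filtering many directions at once is used in [15, 16], and Gaussian weights are used in [17]. Noisy power iteration is analyzed in [18] and applied to bandits in [19]. Random levels are the multilevel Monte Carlo method [20, 21].

## 4 Optimal Error with One Evaluation

A single value is useless if samples can carry arbitrarily large additive constants, so we also bound the values. Define
$$\alpha(\epsilon,d)=\min\{1,\ \epsilon^{1/3}d^{1/6},\ \sqrt{\epsilon d}\}.$$

**Theorem 10.** Consider instances that satisfy Assumption 3(b) and $\mathbb Ef(w)^2\le\sigma^2D^2$ on $\mathcal W^+$.

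1. If $n\ge\mathrm{poly}(d,1/\epsilon,1/\tau)$, a polynomial-time one-evaluation algorithm has excess risk $O(\sigma D\,\alpha(\epsilon,d))$ with probability at least $1-\tau$.
2. If $d\ge C\log2n$, then for every one-evaluation algorithm there is an instance on which the excess risk is $\Omega(\sigma D\,\alpha(\epsilon,d/\log2n))$ with probability at least $1/4$.

For any constant $K$ and all sufficiently small $\epsilon$, excess risk $K\sigma D\sqrt\epsilon$ therefore requires $e^{\Omega(d)}$ samples.

Applying the algorithms for approximately convex functions [9, 11] to robust value estimates gives only $\sigma D\min\{(\epsilon d)^{1/4},d\sqrt\epsilon\}$. Our improvement comes from separating two errors. The bias from clipping clean samples is Lipschitz, and is not amplified by the dimension. Only the bounded contribution of the outliers is amplified. Part 2 is proved in Appendix C and part 1 in Appendix D.

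## 5 Conclusion and Future Work

Two evaluations per sample are necessary and sufficient for dimension-independent robustness with polynomially many samples. Several questions remain. Our logarithmic factors are large, and we have not shown that the $\beta$ term in Theorem 7 is necessary. With one evaluation we determine the optimal error but not the optimal polynomial sample size. Finally, the hard instance for Theorem 10 has nonconvex samples, and the answer may differ if every sample is convex.

## Appendix A. Proof of Proposition 9

Let $\ell=\lceil C_0\log(2d/(\theta\delta))\rceil$ for a large constant $C_0$. Set
$$k=\ell^2,\quad N=\ell^4,\quad R=\ell^5,\quad\gamma=\ell^{-8},\quad m=\lceil\ell^{25}d^2/\theta\rceil,\quad\delta_j=e^{-\ell(k+1-j)}.$$
Any fixed polynomial in $\ell,d,1/\theta,1/\delta$ is at most $e^{\ell/8}$ when $C_0$ is large enough.

### A.1 Gaussian Filters

Call $S$ *admissible* if $S=I/d+GG^\top$ with $G\in\mathbb R^{d\times kN}$ and $\|G\|_F\le1$. Define
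$$\omega_S(x)=e^{-x^\top Sx/2},\qquad A(S)=I+\frac1\theta\int xx^\top\omega_S\,dP,\qquad b(S)=\int x\,\omega_S\,dP .$$

By (2), $1-\operatorname{Re}\hat P\le3\theta/2$ on the unit ball. For integers $a$ we have $1-\cos(at)\le a^2(1-\cos t)$. Hence $1-\operatorname{Re}\hat P(v)\le3\theta(1+\|v\|^2)$ for all $v$. Averaging over $v\sim N(0,S)$ gives $\int(1-\omega_S)dP\le3\theta(1+\operatorname{tr}S)$. Together with $\|x\|^2\omega_S\le2d(1-\omega_{I/d})$, this shows that for admissible $S$,
$$\int(1-\omega_S)\,dP\le9\theta,\qquad\operatorname{tr}A(S)\le13d.\tag{3}$$
We also have $\|x\|^2\omega_S(x)\le d$ pointwise.

For a unit vector $u$, we compare $\langle u,b(S)\rangle$ with $\langle u,\mu\rangle$ in three steps:

- $\langle u,b(S)\rangle$ is within $\theta\|A(S)\|/2$ of $\int\omega_S\sin\langle u,x\rangle\,dP$, because $|t-\sin t|\le t^2/2$.
- That integral is within $9\theta$ of $\operatorname{Im}\hat P(u)$, by (3).
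- $\operatorname{Im}\hat P(u)$ is within $3\theta/2$ of $\langle u,\mu\rangle$, by (2).

Therefore
$$\|b(S)-\mu\|\le\theta\,\big(11+\|A(S)\|/2\big).\tag{4}$$
It suffices to find an admissible $S$ with $\|A(S)\|=O(1)$ and to estimate $b(S)$.

### A.2 Estimating Filtered Moments

Let $\psi$ be the triangle wave $\arcsin(\sin t)$ convolved twice with the uniform density on $[-\frac14,\frac14]$. It is 1-Lipschitz, equals $t$ on $[-1,1]$, and satisfies $|\psi(t)|\le\min\{|t|,2\}$. Its Fourier series is $\sum_{a\ge1}c_a\sin(at)$ with $|c_a|=O(a^{-4})$. Put $c_*=\sum_a|c_a|$ and
$$b(S,y)=\int x\,\omega_S(x)\,\psi(\langle x,y\rangle)\,dP(x).$$

A *batch* is a set of $m$ oracles drawn without replacement. The estimates below average one vector per oracle in a batch, with independent $v\sim N(0,S)$.

- For $\hat b(S)$, call the oracle at $v$ and record $S^{-1}v\operatorname{Im}Z$.
- For $\hat b(S,y)$, draw $a$ with probability $|c_a|/c_*$, call the oracle at $v+ay$, and record $c_*\operatorname{sgn}(c_a)\,S^{-1}v\,(1-\operatorname{Re}Z)$.

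By Gaussian integration by parts, their means are $b(S)$ and $b(S,y)$ with $P$ replaced by the average measure $P_B$ of the batch.

**Lemma 11.** With probability at least $1-e^{-\ell}$, a batch has the following property. For every admissible $S$, every $\|y\|\le1$ and every $u$,
$$|\langle u,\hat b(S,y)-b(S,y)\rangle|\le2\gamma\theta\,\|u\|_{A(S)}/\sqrt d$$
with probability at least $1-\delta_0$ over the calls. The same holds for $\hat b(S)$.

*Proof.* Take $\|u\|=1$.

*Step 1: the choice of batch.* Let $h(x)=\langle u,x\rangle\omega_S(x)\psi(\langle x,y\rangle)$, or the same function without $\psi$. Then $|h|\le2\sqrt d$ and $\int h^2dP\le4\theta\|u\|_{A(S)}^2$. By Jensen's inequality, the integrals of $h$ against the individual oracles' measures obey the same bounds on range and mean square.

Bernstein's inequality holds for sampling without replacement [22, Theorem 4]. It gives
$$\Big|\int h\,d(P_B-P)\Big|\le\frac{\gamma\theta\|u\|_{A(S)}}{2\sqrt d},\qquad\int(1-\omega_S)\,dP_B\le9.5\,\theta,$$
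except with probability $Ce^{-cm\gamma^2\theta/d}\le Ce^{-cd\ell^9}$.

Because $\omega_S(x)\le e^{-\|x\|^2/2d}$, all these quantities are $\mathrm{poly}(d/\theta)$-Lipschitz in $(G,y,u)$, for any batch. A union bound over a net of size $e^{O(d\ell^7)}$ extends the two inequalities to all parameters, with right-hand sides $\gamma\theta\|u\|_{A(S)}/\sqrt d$ and $10\theta$.

*Step 2: the calls.* Apply the second inequality with $S=I/d+vv^\top$, and use $1-\cos t\le3(1-e^{-t^2/2})$. This gives $1-\operatorname{Re}\hat P_B\le30\theta$ on the unit ball. Hence $1-\operatorname{Re}\hat P_B(v)\le60\theta(1+\|v\|^2)$ everywhere.

For $p\ge2$ we have $|1-Z|^p\le2^{p-1}(1-\operatorname{Re}Z)$. The Gaussian $\langle u,S^{-1}v\rangle$ has variance at most $d$, while $\mathbb E\|v\|^4\le12$ and $\mathbb Ea^2=O(1)$. The independent recorded vectors $X_i$ therefore satisfy
$$\frac1m\sum_i\mathbb E|\langle u,X_i\rangle|^p\le p!\,\theta\,(C\sqrt d)^p\qquad(p\ge2).$$
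By Bernstein's inequality, their average deviates in direction $u$ by more than $\gamma\theta/\sqrt d$ with probability at most $2e^{-cm\gamma^2\theta/d^2}\le\delta_0$. Since $A(S)\succeq I$, the lemma follows. ∎

### A.3 Building the Filter

**Algorithm 2: Decoding.** Let $S_0=I/d$. Draw $k$ groups of $N$ independent vectors $\hat y_0\sim N(0,I/d)$. For $j=1,\dots,k$:

1. Let $\hat U$ be the average of $\hat y_{j-1}\hat y_{j-1}^\top$ over group $j$. Set $\rho_j^2=\operatorname{tr}\hat U$, $W_j=\hat U/\rho_j^2$ and $S_j=S_{j-1}+W_j/k$. Discard group $j$.
2. For each remaining vector, draw a fresh $g_j\sim N(0,I/d)$ and set
$$\hat z_j=\hat y_{j-1}/\rho_j+g_j,\qquad\hat y_j=\hat z_j+(R/\theta)\,\hat b(S_j,\hat z_j/R).$$
If $\|\hat z_j\|>R$, set $\hat y_j=\hat z_j$ instead.

Return $\hat b(S_k)$, or abort if some $\rho_j=0$.

Each estimate uses its own batch, assigned in advance. There are at most $k^2N+1$ batches. With probability at least $1-\delta/2$ they all satisfy Lemma 11, and we fix such batches from now on. Every $S_j$ is admissible.

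Let $A_j=A(S_j)$, so that $A_1\succeq A_2\succeq\dots\succeq I$. Let $\mathcal F_j$ be generated by the randomness of groups $1,\dots,j$. For each vector, define an exact version by
$$y_0=\hat y_0,\qquad z_j=y_{j-1}/\rho_j+g_j,\qquad y_j=A_jz_j .$$
For a vector in a group after $j$, conditionally on $\mathcal F_j$, we have $z_j\sim N(0,V_j)$ and $y_j\sim N(0,U_j)$, where
$$U_0=I/d,\qquad V_j=U_{j-1}/\rho_j^2+I/d,\qquad U_j=A_jV_jA_j .$$
In particular, $U_j\succeq A_j^2/d\succeq A_j/d\succeq I/d$.

Let $E_j=\{x:\|x\|_{U_{j-1}}^2>4\rho_j^2\,x^\top W_jx\}$. Call round $j$ *good* if
$$\tfrac14\operatorname{tr}U_{j-1}\le\rho_j^2\le4\operatorname{tr}U_{j-1}\quad\text{and}\quad P(E_j)\le e^{\ell/4}\delta_{j-1}.$$

**Lemma 12.** All rounds are good with probability at least $1-\delta/4$.

*Proof.* We prove the following alongside the lemma, by induction on $j$. If rounds $1,\dots,j$ are good, then for each remaining vector and each $u$,
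$$\Pr\Big(|\langle u,\hat y_j-y_j\rangle|>\frac j{4k}\|u\|_{U_j}\ \Big|\ \mathcal F_j\Big)\le\delta_j.\tag{5}$$
This is trivial for $j=0$. Assume it for $j-1$, and assume the earlier rounds are good.

*Step 1: round $j$ is likely to be good.* Fix $x$. By (5) and $\chi^2$ concentration,
$$\tfrac12\|x\|_{U_{j-1}}\le\|x\|_{\hat U}\le2\|x\|_{U_{j-1}}$$
except with probability $N\delta_{j-1}+2e^{-cN}\le2N\delta_{j-1}$. Applying this to the coordinate vectors controls $\rho_j$. Integrating over $x\sim P$ and using Markov's inequality controls $P(E_j)$. So round $j$ is bad with probability at most $2dN\delta_{j-1}+2Ne^{-\ell/4}\le\delta/(4k)$.

*Step 2: the error from $\psi$.* Condition on $\mathcal F_j$, with round $j$ good. Given $\mathcal F_{j-1}$, group $j$ is independent of the history of any later vector through round $j-1$. Thus (5) for $j-1$ still holds under this conditioning. Adding a Gaussian tail bound gives, for each $x$,
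$$\Pr\big(|\langle x,\hat z_j\rangle|>\ell^2\|x\|_{V_j}\big)\le2\delta_{j-1}.\tag{6}$$
Since $\operatorname{tr}V_j\le5$, we have $\|\hat z_j\|\le R$ except with probability $2d\delta_{j-1}$. On that event, write
$$\hat z_j+(R/\theta)\,b(S_j,\hat z_j/R)=A_j\hat z_j+\Delta .$$
As $\psi$ is the identity on $[-1,1]$,
$$\|\Delta\|\le\frac{2R}\theta\int\|x\|^2\omega_{S_j}(x)\,\mathbf 1\{|\langle x,\hat z_j\rangle|>R\}\,dP(x).$$
We split the expectation of this integral into three parts.

- The set $E_j$ contributes at most $d\,e^{\ell/4}\delta_{j-1}$.
- Points with $\|x\|_{V_j}\le\ell^3$ contribute at most $2d\delta_{j-1}$, by (6).
- Every other point has $x^\top S_jx\ge\|x\|_{V_j}^2/(4k)>\ell^4/4$. For these points, $\|x\|^2\omega_{S_j}(x)\le2d\,e^{-x^\top S_jx/4}\le d\delta_0$.

By Markov's inequality, $\|\Delta\|\le1/(8k\sqrt d)$ except with further probability $e^{\ell/2}\delta_{j-1}$.

*Step 3: closing the induction.* We have
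$$\hat y_j-y_j=A_j(\hat y_{j-1}-y_{j-1})/\rho_j+\Delta+(R/\theta)(\hat b-b)(S_j,\hat z_j/R).$$
Take the inner product with $u$. The induction hypothesis, applied to $A_ju/\rho_j$, bounds the first term by $\frac{j-1}{4k}\|u\|_{U_j}$. Step 2 and Lemma 11 bound each of the other terms by $\frac1{8k}\|u\|_{U_j}$, since $2\gamma R\le1/(8k)$. The total failure probability is at most $(2+2d+e^{\ell/2})\delta_{j-1}\le\delta_j$. ∎

**Lemma 13.** If all rounds are good, then $\|A_k\|\le4000$.

*Proof.* Write $K_j=\|A_j\|$ and $\chi_j=\operatorname{tr}(A_jV_j)$.

*Step 1: $\chi_j$ is bounded on average.* Let $a_j=\theta^{-1}\int\omega_{S_j}\,x^\top W_jx\,dP$. We have
$$\omega_{S_{j-1}}-\omega_{S_j}\ge\omega_{S_j}\,x^\top W_jx/(2k).$$
Summing over $j$ and using (3) gives $\sum_ja_j\le18k$. Splitting at $E_j$,
$$\chi_j\le\frac{\operatorname{tr}A_j}d+\frac{\operatorname{tr}U_{j-1}}{\rho_j^2}+4a_j+\frac{4dP(E_j)}\theta\le18+4a_j .$$
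So the average of the $\chi_j$ is at most 90.

*Step 2: $\|A_s\cdots A_t\|\ge K_t^{t-s+1}$ for $s\le t$.* Start with a top eigenvector of $A_t$, and apply $A_t,A_{t-1},\dots,A_s$ in turn. Multiplying by a positive definite matrix does not decrease the Rayleigh quotient for that matrix. Passing to a larger matrix does not decrease the quotient either. The quotient thus stays at least $K_t$, and each multiplication stretches the vector by at least $K_t$.

*Step 3: the norms decrease.* Consider a block of $\ell$ consecutive rounds $s,\dots,t$. The recursion for $U_j$ and Step 2 give
$$\operatorname{tr}U_t\ge\frac{K_t^{2\ell}}{d\,\rho_{s+1}^2\cdots\rho_t^2}.$$
Also $\rho_{j+1}^2\le4\operatorname{tr}U_j$ and $\operatorname{tr}U_j\le K_j\chi_j$. Hence $K_t^{2\ell}\le d\prod_{j=s}^t4K_s\chi_j$.

Split the rounds into $\ell$ blocks. In at least half of them the average of $\chi_j$ is at most 180. For such a block, the AM–GM inequality and $d^{1/\ell}\le e$ give $K_t^2\le2000K_s$. If $K_k>4000$, each such block halves the norm. Then $K_k\le13d\,2^{-\ell/2}<1$, a contradiction. ∎

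Finally, apply Lemma 11 to the coordinate vectors and use (3). This gives $\|\hat b(S_k)-b(S_k)\|\le\theta$ except with probability $d\delta_0\le\delta/4$. By (4), Proposition 9 holds with $C_1=2012$. ∎

## Appendix B. Proof of Theorem 7

Set $\theta_0=(2C_1)^{-2}$. The hypotheses ensure $\theta_*\le\theta_0$. Note that $2^J\le T$ and that every level satisfies $\theta_j\ge1/M$. At level $\theta$ we use (1) with $\kappa=\sqrt\theta/(10\sigma)$.

### B.1 The Corrupted Sample Can Be Decoded

**Lemma 14.** With probability at least $1-\tau/4$, the following holds for every $w_0\in\mathcal C$, every level $\theta$, and every suffix of the random order of length at least $M/2$. The average measure $P$ of the suffix satisfies
$$\sup_{\|v\|\le1}\big|\hat P(v)-e^{\mathrm i\kappa\langle\mu(w_0),v\rangle}\big|\le\theta.$$

*Proof.* Condition on the order, which is independent of the data. Fix $w_0$, $\theta$, a suffix and $\|v\|\le1$, and write $\mu=\mu(w_0)$. For a clean $f$ and a uniform $w\in Q$, let
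$$Y=\kappa\big[(f(w+\zeta v)-f(w))/\zeta-\langle\mu,v\rangle\big].$$

Shifting $Q$ by at most $\zeta$ changes its uniform law by at most $d\zeta/r$ in total variation. This has two consequences. The indicator in (1) vanishes with probability at most $\theta/100$. And since $\mu(\cdot)$ is the gradient of the ball average of $\bar f$, we have $|\mathbb EY|\le2\kappa Ld\zeta/r\le\theta/500$.

Under (a), $\mathbb EY^2\le\kappa^2(\sigma^2+9\beta^2r^2)$. Under (b), $\mathbb EY^2\le4\kappa^2\sigma^2$. In both cases $\mathbb EY^2\le\theta/25$.

Put $\xi_f=1-e^{-\mathrm i\kappa\langle\mu,v\rangle}\hat P_f(v)$. The bounds above give $|\mathbb E\xi_f|\le\theta/30$. Since $|1-\xi_f|\le1$, we also have $\mathbb E|\xi_f|^2\le2\operatorname{Re}\mathbb E\xi_f\le\theta/15$.

Each sample has weight at most $2/n$ in the suffix. By Bernstein's inequality, the weighted average of $\xi_f$ over the original clean sample has modulus at most $\theta/8$, except with probability $4e^{-cn\theta}$.

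Let $\mathcal N$ be the set of $v$ in the unit ball for which this fails. By Fubini's theorem and Markov's inequality, $\mathcal N$ has relative volume less than $2^{-d-1}$, except with probability $2^{d+3}e^{-cn\theta}$. Corruption changes the average by at most $4\epsilon\le\theta/8$. So the characteristic function $\varphi(v)=e^{-\mathrm i\kappa\langle\mu,v\rangle}\hat P(v)$ satisfies $|1-\varphi|\le\theta/4$ on the unit ball outside $\mathcal N$.

We remove the exceptional set by self-correction, in the spirit of [23]. By the volume bound, every $\|v\|\le1$ can be written as $v_1+v_2$, where $v_{1,2}=v/2\pm z$ lie outside $\mathcal N$ and $\|z\|\le1/2$. Now integrate the identity
$$1-e^{\mathrm i(s+t)}=(1-e^{\mathrm is})+(1-e^{\mathrm it})-(1-e^{\mathrm is})(1-e^{\mathrm it}),$$
using Cauchy–Schwarz and $|1-e^{\mathrm is}|^2=2(1-\cos s)$ for the last term. This gives $|1-\varphi(v)|\le\theta/4+\theta/4+\theta/2$.

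A union bound finishes the proof, because $\log|\mathcal C|=\tilde O(d)$ and $n\theta\ge\Lambda_0d$. ∎

### B.2 The Subroutine Estimate

To meet the bound on $\|\mu\|$ in (2), we recenter repeatedly, as in [13]. We maintain $\nu$ and $\Delta$ with $\|\kappa\mu(w_0)-\nu\|\le\Delta$, starting from $\nu=0$ and $\Delta=\kappa L$.

In each stage, put $s=\min\{1,\sqrt\theta/\Delta\}$. The maps $v\mapsto e^{-\mathrm is\langle\nu,v\rangle}Z(sv)$ are Fourier oracles. By Lemma 14 they satisfy (2) with slope $s(\kappa\mu(w_0)-\nu)$. Run Algorithm 2 on the unused copies with $\delta=\tau/(4M)$, and update
$$\nu\leftarrow\nu+\hat\mu/s,\qquad\Delta\leftarrow C_1\theta/s.$$
After a stage with $s=1$, return $\nu/\kappa$.

Each stage with $s<1$ at least halves $\Delta$, so there are $O(\log(2L/\sigma))$ stages. The output has error at most $10C_1\sigma\sqrt\theta$. Call an estimate with at most this error *accurate*.

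Given the data and the history, the unused copies are in uniformly random order. Whether they satisfy the conclusion of Lemma 14 is determined by that same information. So Proposition 9 applies to each stage. If at most $M/2$ copies are used, all estimates are accurate with probability at least $1-\tau/2$.

### B.3 The Outer Loop

Levels $0,\dots,j$ together use $\tilde O(2^jd^2)$ copies. For large enough $\Lambda_0$, the abort rule keeps the total below $M/2$, even if the current iteration runs to level $J$. Since $\mathbb E2^{J_t}=1+J/2$ and $2^{J_t}\le T$, Bernstein's inequality bounds the probability of aborting by $\tau/4$.

Write $\mu_t=\mu(w_t')$. For the analysis, form $\tilde g_t$ like $g_t$, but with each inaccurate estimate replaced by $\mu_t$. Let $e_t=\tilde g_t-\mu_t$, with $e_t=0$ after an abort.

Imagine computing all $J+1$ estimates in iteration $t$. Given the past, they are independent of $J_t$, so averaging over $J_t$ makes the sum telescope to level $J$. Therefore
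$$\|\mathbb E[e_t\mid\text{past}]\|\le C\sigma\sqrt{\theta_*},\qquad\|e_t\|\le C\sigma2^{J_t/2}.$$

Let $w^*$ minimize $\bar f$ on $\mathcal W$. We apply Freedman's inequality, with increments at most $C\sigma D\sqrt T$ and total conditional variance at most $C\sigma^2D^2\Gamma T$. Combining all events, with probability at least $1-\tau$ we have $g_t=\tilde g_t$ for all $t$ and
$$\sum_t\langle e_t,w^*-w_t\rangle\le C\sigma D\big(T\sqrt{\theta_*}+\Gamma\sqrt T\big),\qquad\sum_t\|e_t\|^2\le C\sigma^2\Gamma T.\tag{7}$$

Under (b), $\|\mu_t\|\le\sigma$, and convexity gives $\bar f(w_t)-\bar f(w^*)\le\langle\mu_t,w_t-w^*\rangle+4Lr$. The usual projection inequality then bounds $\bar f(w_t)-\bar f(w^*)$ by
$$\frac{\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2}{2\eta}+2\eta(\sigma^2+\|e_t\|^2)+\langle e_t,w^*-w_t\rangle+\frac{4\sigma D}M.\tag{8}$$

Under (a), $\|\mu_t-\nabla\bar f(w_t)\|\le2\sigma/M$. Put $e=g_t-\nabla\bar f(w_t)$. Combine smoothness, the projection inequality and
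$$\langle e,w_t-w_{t+1}\rangle\le\eta\|e\|^2+\|w_t-w_{t+1}\|^2/(4\eta).$$
Since $\eta\le1/(2\beta)$, expression (8) bounds $\bar f(w_{t+1})-\bar f(w^*)$.

Sum over $t$ and use (7). The shift of index under (b) costs at most $\sigma D/T$. By convexity, the excess risk is at most
$$C\sigma D\big(\sqrt{\theta_*}+\Gamma/\sqrt T\big)+\beta D^2/T .$$
Substituting $\theta_*$ and $T$ proves the theorem. ∎

## Appendix C. Lower Bounds

In each construction $\sigma$ and $D$ are absolute constants. The general statements follow by rescaling.

### C.1 Proof of Theorem 8

Let $\mathcal W=[-1,1]^d/\sqrt d$.

*Corruption term.* Let $u=(1,\dots,1)/\sqrt d$, $p=\epsilon/4$ and $B\sim\mathrm{Bernoulli}(p)$. Take $f(w)=\pm B\langle u,w\rangle/\sqrt p$. By Markov's inequality, the adversary can replace every nonzero sample by zero with probability at least $3/4$. For one of the two signs, the expected excess risk is then $\Omega(\sqrt p)$.

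*Statistical term.* We use Assouad's method, as in [6]. Let $n'=n\min\{q,d\}$ and $\lambda^2=\min\{1/d,\ d/(4n')\}$. Take $f(w)=\langle x,w\rangle$ with $x\sim N(\lambda\nu,I)$ and $\nu$ uniform on $\{\pm1\}^d$.

Orthogonalize each query against the earlier queries to the same sample. At most $n'$ queries are informative, and each reveals a $N(\lambda\langle\nu,e\rangle,1)$ variable for a unit vector $e$. The KL divergences caused by flipping one coordinate of $\nu$ therefore sum to at most $2\lambda^2n'\le d/2$.

By Pinsker's inequality, the average total variation distance is at most $1/2$. So in expectation at least $d/4$ coordinates have $\nu_j\hat w_j\ge0$. Each costs at least $\lambda/\sqrt d$, which gives expected excess risk at least $\frac14\min\{1,d/(2\sqrt{n'})\}$. ∎

### C.2 Proof of Theorem 10, Part 2

As in [10, 11], we hide a direction $u$ behind a function that looks radial. In addition, we place the remaining visible dependence on $u$ in a rare part of the distribution, where it is cheap to erase.

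Let $\mathcal W$ be the unit ball, let $u$ be a uniform unit vector, and let $t=\sqrt{2\log(20n)/d}\le1/10$. Set
$$\alpha=\min\Big\{1,\Big(\frac\epsilon{100t}\Big)^{1/3},\frac{\sqrt\epsilon}{10t}\Big\},\qquad\rho=\max\{\alpha,t\},\qquad h=10t\rho\le1 .$$
Then $\alpha^2h\le\epsilon/10$. Let $\mathcal K_u=\{w:|\langle u,w\rangle|\le t\|w\|\}$. A fixed $w$ lies outside $\mathcal K_u$ with probability at most $2e^{-dt^2/2}=1/(10n)$.

*The population risk.* Define
$$\Phi(w)=\max\{\langle z,w\rangle:\|z\|\le1,\ |\langle z,u\rangle|\le t\},\qquad\operatorname{sm}(a,b)=\max_{0\le s\le1}\{sa+(1-s)b+s(1-s)\}.$$
The function $\Phi$ is convex and 1-Lipschitz. It equals $\|w\|$ on $\mathcal K_u$, and $\Phi(-u)=t$.

The function $\operatorname{sm}$ is convex and nondecreasing. It is at least $\max\{a,b\}$, with equality when $|a-b|\ge1$. Its gradient is $(s,1-s)$ for the maximizing $s$, which is $\frac12$-Lipschitz in $a$.

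Put $a=\langle u,w\rangle$, $b=\Phi(w)/\rho-3$ and $F=\alpha\operatorname{sm}(a,b)$. Then $F$ is convex and 1-Lipschitz, with $F(0)=0$ and $F(-u)=-\alpha$. Moreover, $F(w)\ge0$ whenever $\langle u,w\rangle\ge0$.

*The samples.* Let $\bar a$ be $a$ clipped to $[-h,h]$, and let $H=\operatorname{sm}(\bar a,b)-\operatorname{sm}(0,b)$. Then $|H|\le h$, and $H$ is Lipschitz with constant $1+h/(2\rho)\le2$.

On $\mathcal K_u$ we have $\operatorname{sm}(a,b)=\operatorname{sm}(\bar a,b)$. Indeed, if $\|w\|\le10\rho$ then $\bar a=a$, and otherwise $b\ge|a|+1$. Thus on $\mathcal K_u$,
$$F-\alpha H=\alpha\operatorname{sm}(0,\|w\|/\rho-3),$$
which does not depend on $u$.

With independent $B\sim\mathrm{Bernoulli}(\alpha^2)$ and $\xi$ uniform on $[-1,1)$, let
$$f=F-\alpha H+(B/\alpha)(H+\xi).$$
Then $\bar f=F$, and both moment assumptions hold with $\sigma=5$ and $D=2$.

*The adversary.* Replace $H+\xi$ by its residue modulo 2 in $[-1,1)$. This changes a sample only if $B=1$ and $|\xi|\ge1-h$, an event of probability $\alpha^2h\le\epsilon/10$. By Markov's inequality the budget suffices with probability at least $9/10$. If it does not, the adversary does nothing.

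At each fixed $w$ the residue is uniform. So one evaluation at a point of $\mathcal K_u$ has a law that does not depend on $u$.

Consider the reference experiment that answers every query from this law. Its queries and output are independent of $u$. All its queries lie in $\mathcal K_u$ with probability at least $9/10$, and $\langle u,\hat w\rangle\ge0$ with probability at least $1/2$. The real experiment can be coupled to agree with it unless a query leaves $\mathcal K_u$ or the budget is exceeded. The excess risk is thus at least $\alpha$ with probability at least $3/10$. The same holds for some fixed $u$. ∎

### C.3 Proof of Proposition 4

Keep $\mathcal W$ and $u$ as above. Let $t=\sqrt{4\log(40n)/d}$ and $p=\min\{1,\epsilon/(10t)\}$. Take $f(w)=B\langle u+g,w\rangle/\sqrt p$, where $B\sim\mathrm{Bernoulli}(p)$ and $g\sim N(0,I)$.

Let $\Pi$ project onto the span of a query pair. If $\|\Pi u\|\le t$, a maximal coupling converts the answers to their law under $u=0$, changing them with probability at most $pt\le\epsilon/10$. For a fixed pair, $\Pr(\|\Pi u\|>t)\le4e^{-dt^2/4}=1/(10n)$. The final argument of C.2 now gives excess risk at least $\sqrt p$ with probability at least $3/10$. ∎

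## Appendix D. Proof of Theorem 10, Part 1

Scale so that $\sigma=D=1$, and write $\alpha=\alpha(\epsilon,d)$. We may assume $\alpha\le1/10$, since otherwise any output will do.

### D.1 A Surrogate Objective

Let $\operatorname{clip}$ truncate to $[-1/\alpha,1/\alpha]$, and let $h_0=\mathbb E\operatorname{clip}(f)-\bar f$. The map $s\mapsto s-\operatorname{clip}(s)$ is 1-Lipschitz and vanishes on that interval. By the Cauchy–Schwarz and Chebyshev inequalities,
$$|h_0(w)-h_0(w')|\le\|w-w'\|\,\Pr\big(\max\{|f(w)|,|f(w')|\}>1/\alpha\big)^{1/2}\le\sqrt2\,\alpha\|w-w'\|.$$

Let $[w]$ round $w$ to a grid with error at most $\epsilon$, and put
$$\Psi_0(w)=\frac1n\sum_i\operatorname{clip}f_i([w]).$$
Apply Hoeffding's inequality to the original clean sample, with a union bound over the grid. Corruption adds at most $2\epsilon/\alpha$. So for polynomially large $n$, with probability at least $1-\tau/4$,
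$$\Psi_0=\bar f+h_0+b_0,\qquad|b_0|\le4\epsilon/\alpha\quad\text{on }\mathcal W+B(0,2\alpha).$$

There are two cases.

- If $\alpha=\sqrt{\epsilon d}$, take $\Psi=\Psi_0$. Here $|b_0|\le4\alpha/d$.
- If $\alpha=\epsilon^{1/3}d^{1/6}$, let $\Psi$ be the average of $\Psi_0$ over balls of radius $\alpha$. Shifting such a ball by $z$ changes its uniform law by at most $\sqrt d\|z\|/\alpha$ in total variation. Since $|b_0|\le4\alpha^2/\sqrt d$, the average of $b_0$ is $8\alpha$-Lipschitz.

In both cases, on $K=\mathcal W+B(0,\alpha)$ we can write $\Psi=F+h+b$. Here $F$ is convex, 1-Lipschitz and within $\alpha$ of $\bar f$. The function $h$ is $10\alpha$-Lipschitz, and $|b|\le4\alpha/d$. One evaluation at a random index gives an unbiased estimate of $\Psi(w)$ that is bounded by $1/\alpha$.

### D.2 A Random Walk Reaches the Near-Minimizers

We bound a hitting time, following the idea of [24]. Let
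$$\lambda=d/\alpha,\qquad s=\alpha/(10d),\qquad\eta=s/(20d).$$
Run the lazy Metropolis chain for $\pi\propto e^{-\lambda\Psi}\mathbf 1_K$, with proposals uniform in $B(w,s)$. Let $w^*$ minimize $F$ on $K$, and define
$$\mathcal U=\{w\in K:F(w)>F(w^*)+22\alpha\},\qquad V=\lambda(F+h),\qquad\mathcal Tw=w+\eta(w^*-w).$$

The diameter of $K$ is at most 2. So for $w\in\mathcal U$, convexity gives $V(\mathcal Tw)\le V(w)-2\eta d$.

Let $g$ vanish outside $\mathcal U$, and write $\|g\|^2=\int g^2e^{-V}$. A change of variables gives
$$\|\mathbf 1_{\mathcal U}\,g\circ\mathcal T\|^2\le e^{-2\eta d}(1-\eta)^{-d}\|g\|^2\le e^{-\eta d/2}\|g\|^2 .$$
By the triangle inequality,
$$\|\mathbf 1_{\mathcal U}(g-g\circ\mathcal T)\|\ge\eta\|g\|/8.\tag{9}$$

Each $w\in K$ lies in a ball of radius $\alpha$ contained in $K$. That ball contains either all of $B(w,s)$ or the part beyond a hyperplane at distance $s^2/\alpha$ from $w$. Hence $K$ contains at least $0.4$ of the volume of $B(w,s)$. Also $\|\mathcal Tw-w\|\le s/(10d)$, so $B(\mathcal Tw,s)$ misses at most $0.1$ of that volume.

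Average the inequality
$$(g(w)-g(\mathcal Tw))^2\le2(g(w)-g(z))^2+2(g(z)-g(\mathcal Tw))^2$$
over $z\in K\cap B(w,s)\cap B(\mathcal Tw,s)$. Then integrate against $e^{-V}$ over $\mathcal U$, changing variables in the second term. Together with (9), this gives
$$\eta^2\|g\|^2\le\frac C{|B(0,s)|}\iint_{\substack{w,z\in K\\ \|w-z\|\le s}}(g(w)-g(z))^2e^{-V(w)}\,dw\,dz .$$

We have $|\lambda b|\le4$, and $V$ changes by at most $1/5$ in one step. So the Dirichlet form of the chain at $g$ is at least $c\eta^2\|g\|_{L^2(\pi)}^2$. The chain is lazy and reversible, so its kernel restricted to $\mathcal U$ has norm at most $1-c\eta^2$ on $L^2(\pi)$.

Start uniformly in a ball of radius $\alpha$ inside $K$. The initial density relative to $\pi$ is at most $(2/\alpha)^de^{4\lambda+8}$. The chain therefore visits $K\setminus\mathcal U$ within $N=\mathrm{poly}(d,1/\alpha,\log(1/\tau))$ steps, with probability at least $1-\tau/4$.

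### D.3 Implementation

Estimate each required value of $\Psi$ within $\tau/(100\lambda N)$ by averaging polynomially many evaluations at independent uniform indices. By Hoeffding's inequality, the resulting walk can be coupled to the exact chain, with all estimates this accurate, except with probability $\tau/4$.

Abort before reusing an index. If $n$ is at least $4/\tau$ times the square of the total number of evaluations, this happens with probability at most $\tau/4$.

Finally, take the visited point with the smallest estimated $\Psi$ and project it onto $\mathcal W$. The function $h+b$ varies by $O(\alpha)$ on $K$, and the projection moves the point by at most $\alpha$. The excess risk is therefore $O(\alpha)$ with probability at least $1-\tau$. ∎
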